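# Why MRePU Networks Represent Polynomials and Keep Their Kernels Stable: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kang introduced the Modified Rectified Power Unit (MRePU) and proved two principal results about it. Their representation theorem says that an MRePU network of explicit size computes any polynomial exactly. Their finite-kernel proposition describes the kernel and the gradients of a deep network at initialization. We give a simpler, self-contained proof of each. For the theorem, we run Horner's scheme in parallel along a fixed set of directions. One interpolation formula supplies both the directions and the arithmetic, so no induction on the dimension is needed, and all four size bounds improve. For the proposition, a telescoping sum and a telescoping product replace the passage to a differential equation.

## 1 Introduction

### 1.1 Rectified Power Units and Their Modification

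The Rectified Power Unit (RePU) is the activation $z_+^p$, where $z_+=\max(z,0)$. For $p\ge2$ it is differentiable and reproduces polynomials exactly (Li, Tang and Yu, 2020). Kim and Kang (2024) showed that it admits no critical initialization, and proposed the MRePU activation $z(z+1)_+^p$ in its place. Their Theorem 13 shows that the modification retains exact polynomial representation. Their Proposition 10 shows how to initialize it.

### 1.2 Exact Representation of Polynomials

The existing proof of Theorem 13 has two parts. Kim and Kang first represent polynomials of degree $p$ with one hidden layer. They then insert this into the proof of Theorem 3(1) of Shen et al. (2023), which builds univariate Horner networks, multiplies their outputs, and tracks their sizes through an induction on the number of variables.

For degree $N$ in $d$ variables, the resulting width is of order $pN^{d-1}$. A shorter known construction expands the polynomial in high powers of affine functions (Mhaskar, 1993; Shen et al., 2023, Theorem 3(2); He, Mao and Xu, 2023). Its width is of order at least $N^d$, so it does not yield Theorem 13. One-layer polarization, as in Hu and Xu (2026, Lemma 2.6), reaches only the degree of the activation.

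### 1.3 Kernel Recursions in Deep Networks

At infinite width, the variance of the preactivations follows a scalar recursion (Roberts, Yaida and Hanin, 2022). Nearly linear networks of large depth are often studied through a continuous limit, which may explode in finite time (Li, Nica and Roy, 2022). Kim and Kang take this route. They identify the recursion with an Euler scheme, invoke its convergence, solve the limiting equation, and evaluate a Riemann sum for the gradients.

### 1.4 Our Contribution

- **The representation theorem.** Theorem 8 implies Theorem 13 of Kim and Kang, including its explicit constants. The network is a sum of identically shaped univariate networks, so only one of these has to be counted. The depth drops from $2N-1$ to $\lceil (N-1)/p\rceil$.
- **The finite-kernel proposition.** Proposition 5 contains their Proposition 10. The reciprocal of the kernel is a geometric sum up to a small error, and the gradient factor telescopes to a power of the kernel.

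Several ingredients come from earlier work. The four-unit block is due to Kim and Kang, who extract a $p$-th power from it; we also use the $(p+1)$-st power that it contains. One-layer realizations of $t^ny$, and the use of $p$ shifted powers, appear in Li, Tang and Yu (2020). Decomposition into ridge polynomials is classical (Pinkus, 2015, Chapter 5), and the use of a simplex of lattice points goes back to Biermann (see Reznick, 1992). Taking reciprocals is a standard device for iterations near a neutral fixed point (de Bruijn, 1958, Chapter 8), and Kim and Kang use it to solve their differential equation. The ratio $r$ below is the analogue of the perpendicular critical exponent in Roberts, Yaida and Hanin (2022, Chapter 5). Our contribution is the way these ideas are combined, and no result of these works is assumed.

## 2 Preliminary

### 2.1 Networks and Their Size

**Definition 1 (MRePU network).** Fix an integer $p\ge2$ and put $\sigma(z)=z(z+1)_+^p$. An MRePU network of *depth* $\mathcal D$ is a map
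$$A_{\mathcal D}\circ\sigma\circ A_{\mathcal D-1}\circ\cdots\circ\sigma\circ A_0,$$
where the $A_i$ are affine and $\sigma$ acts on each coordinate. Its *width* $\mathcal W$ is the size of the largest hidden layer, $\mathcal U$ is the number of hidden units, and $\mathcal P$ is the number of nonzero weights and biases.

This is the parameter count used in the construction of Shen et al., where the sizes of parallel subnetworks add. As usual, a prescribed size is an upper bound, and the degree of a polynomial is its total degree.

**Definition 2 (Block).** The *block at* $v$ consists of the four units $\sigma(\lambda v-1)$ with $\lambda\in\{\pm1,\pm2\}$.

### 2.2 Kernels and Susceptibilities

**Definition 3 (Kernel recursion).** Let $\langle\cdot\rangle_K$ denote expectation over $z\sim\mathcal N(0,K)$, and let $g(K)=\langle\sigma^2\rangle_K$. With zero biases and weight variance $C_W$, the kernels are
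$$K^{(1)}=K_0>0,\qquad K^{(l+1)}=C_W\,g(K^{(l)}).$$
The susceptibilities are $\chi_\parallel(K)=C_Wg'(K)$ and $\chi_\perp(K)=C_W\langle\sigma'^2\rangle_K$.

## 3 Kernel Analysis of MRePU

### 3.1 Susceptibility Calculation

Put $c=3p(2p-1)$, $b=7p^2-3p$ and $r=b/c$. These are $c_p$, $B_2(p)$ and $r_p$ in the notation of Kim and Kang.

**Lemma 4.** As $K\to0$,
$$g(K)=K+cK^2+O(K^3),\qquad g'(K)=1+2cK+O(K^2),\qquad \langle\sigma'^2\rangle_K=1+bK+O(K^2).$$

**Proof.** Differentiating $g(K)=\langle\sigma(\sqrt K z)^2\rangle_1$ gives $Kg'(K)=\langle z\sigma\sigma'\rangle_K$. Replace $\sigma$ by the polynomial $z(1+z)^p$ in the integrands $\sigma^2$, $z\sigma\sigma'$ and $\sigma'^2$. This changes them only for $z<-1$, and there by $O(z^{2p+2})$, so each expectation changes by $O(K^3)$. The even parts of the three new integrands begin with
$$z^2+\tbinom{2p}{2}z^4,\qquad z^2+2\tbinom{2p}{2}z^4,\qquad 1+\bigl(4p^2+3p(p-1)\bigr)z^2 .$$
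Now use $\langle z^{2k}\rangle_K=(2k-1)!!\,K^k$. $\square$

### 3.2 The Kernel and the Gradients at Finite Rescaled Depth

For $\kappa>0$ put
$$u_\kappa(t)=\frac{\kappa}{1+(\kappa-1)e^{\kappa t}},\qquad\text{and put}\qquad u_0(t)=\frac1{1-t}.$$
Let $\tau_c=1$ for $\kappa=0$, let $\tau_c=-\log(1-\kappa)/\kappa$ for $0<\kappa<1$, and let $\tau_c=\infty$ for $\kappa\ge1$.

**Proposition 5.** Suppose $C_W=1-\kappa cK_0+O(K_0^2)$ with $\kappa\ge0$. Let $K_0\to0$ and $L\to\infty$ with $\tau=cK_0L<\tau_c$ fixed. Then
$$\frac{K^{(L)}}{K_0}=u_\kappa(\tau)+O(K_0),\qquad \prod_{l=1}^L\chi_\perp(K^{(l)})=e^{\kappa(r-1)\tau}u_\kappa(\tau)^r+O(K_0).\tag{1}$$
In addition:

(i) If $\kappa<1$, both limits tend to infinity as $\tau\uparrow\tau_c$.

(ii) If $\kappa\ge1$, both limits are finite for all $\tau$. The limiting kernel is constant for $\kappa=1$. For $\kappa>1$ it decreases, as does the sequence $K^{(l)}$ when $K_0$ is small.

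(iii) If $\kappa>0$, the map $C_Wg$ has exactly one positive fixed point near $0$. It is unstable and equals $K_\star=\kappa K_0(1+O(K_0))$. Also,
$$\chi_\parallel(K_0)=1+(2-\kappa)cK_0+O(K_0^2),\qquad \chi_\perp(K_0)=1+(b-\kappa c)K_0+O(K_0^2).$$

**Proof.** Write $C=C_W$, $\varepsilon=cK_0$ and $s(t)=(1-e^{-\kappa t})/\kappa$, with $s(t)=t$ when $\kappa=0$. Then $u_\kappa(t)=e^{-\kappa t}/(1-s(t))$, and the hypothesis $\tau<\tau_c$ says precisely that $s(\tau)<1$. Since $\log C=-\kappa\varepsilon+O(\varepsilon^2)$, the geometric series gives, uniformly in $n\le L$,
$$C^n=e^{-\kappa\varepsilon n}+O(\varepsilon),\qquad \varepsilon\sum_{j=0}^{n-1}C^j=s(\varepsilon n)+O(\varepsilon).\tag{2}$$

**Step 1: a telescoping sum.** By Lemma 4, $\varphi(K):=1/K-1/g(K)=c+O(K)$. The recursion reads $C/K^{(l+1)}=1/K^{(l)}-\varphi(K^{(l)})$. Multiplying by $C^{l-1}K_0$ and summing gives the exact identity
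$$\frac{C^nK_0}{K^{(n+1)}}=1-\sum_{l=1}^{n}C^{l-1}K_0\,\varphi(K^{(l)}).\tag{3}$$

Let $M=2/(1-s(\tau))$. Suppose that $n\le L$ and $K^{(1)},\dots,K^{(n)}\le MK_0$, which holds for $n=1$. Each factor $K_0\varphi(K^{(l)})$ in (3) is then $\varepsilon+O(\varepsilon^2)$. By (2), the right side of (3) is $1-s(\varepsilon n)+O(\varepsilon)$. Since $1-s(\varepsilon n)\ge2/M$, we obtain
$$K^{(n+1)}/K_0=u_\kappa(\varepsilon n)+O(\varepsilon)\le M/2+O(\varepsilon).\tag{4}$$
The implied constants do not depend on $n$. For small $\varepsilon$ we therefore have $K^{(n+1)}\le MK_0$, and by induction (4) holds for all $n\le L$. The case $n=L-1$ gives the first half of (1).

**Step 2: a telescoping product.** Since $rc=b$, Lemma 4 gives $\langle\sigma'^2\rangle_K=(g(K)/K)^r(1+O(K^2))$. Hence
$$\prod_{l=1}^L\chi_\perp(K^{(l)})=\prod_{l=1}^LC\Bigl(\frac{K^{(l+1)}}{CK^{(l)}}\Bigr)^r\bigl(1+O(\varepsilon^2)\bigr)=C^{(1-r)L}\Bigl(\frac{K^{(L+1)}}{K_0}\Bigr)^r\bigl(1+O(\varepsilon)\bigr).$$
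With (2) and (4), this is the second half of (1). The claims about the limits in (i) and (ii) can be read off from the formula for $u_\kappa$.

**Step 3: the fixed point.** Put $G(K)=g(K)/K$. By Lemma 4, $G(0^+)=1$ and $G'=(g'-G)/K=c+O(K)>0$ on some interval $(0,\delta)$. For small $K_0$, the equation $G(K)=1/C=1+\kappa cK_0+O(K_0^2)$ thus has exactly one root there, namely $K_\star=\kappa K_0+O(K_0^2)$. It is unstable because
$$Cg'(K_\star)=1+CK_\star G'(K_\star)>1.$$
If $\kappa>1$, then $K_0<K_\star$ and $Cg(K)<K$ on $(0,K_\star)$, so $K^{(l)}$ decreases. The two expansions in (iii) follow by multiplying those of Lemma 4 by $C$. $\square$

## 4 Approximation Properties of MRePU Networks

### 4.1 Interpolation and One Hidden Layer

Write $\Lambda(k,n)=\{a\in\mathbb Z_{\ge0}^k:a_1+\dots+a_k\le n\}$. This set has $\binom{n+k}{k}$ elements. We use the following classical fact three times.

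**Lemma 6.** Let $F$ be a polynomial of degree at most $n$ in $a\in\mathbb R^k$, with coefficients in a real vector space. Then every coefficient of $F$ is a linear combination of the values of $F$ on $\Lambda(k,n)$.

**Proof.** Newton's forward difference formula reads
$$F(a)=\sum_{\beta\in\Lambda(k,n)}(\Delta^\beta F)(0)\prod_{i=1}^k\binom{a_i}{\beta_i}.$$
Each $(\Delta^\beta F)(0)$ is a linear combination of values at lattice points $\gamma$ with $0\le\gamma_i\le\beta_i$. All of these points lie in $\Lambda(k,n)$. $\square$

Given inputs $t$ and $y$, call the $4p$ units in the blocks at $t+j$, $0\le j<p$, the *$t$-units*. Call the $4p+4$ units in the blocks at $y+jt$, $0\le j\le p$, the *$y$-units*.

**Lemma 7.** Every polynomial in $t$ of degree at most $p+1$ is an affine function of the $t$-units. The product $t^py$ is an affine function of the $t$-units and $y$-units together.

**Proof.** We have
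$$\sigma(v-1)=v_+^{p+1}-v_+^p,\qquad 2^{-p}\sigma(2v-1)=2v_+^{p+1}-v_+^p .$$
These two units span $v_+^p$ and $v_+^{p+1}$. Since $v^n=v_+^n+(-1)^n(-v)_+^n$, the span of the block at $v$ contains both $v^p$ and $v^{p+1}$.

The polynomial $j\mapsto(t+j)^p-j^p$ has degree $p-1$, and its coefficients are nonzero multiples of $t,\dots,t^p$. By Lemma 6, these powers are affine functions of the $t$-units. The block at $t$ also supplies $t^{p+1}$, which proves the first claim.

The polynomial $j\mapsto(y+jt)^{p+1}-j^{p+1}t^{p+1}$ has degree $p$ and leading coefficient $(p+1)t^py$. Lemma 6 now gives the second claim. $\square$

### 4.2 The Representation Theorem

Polynomials of degree at most one need no hidden layer, so we take $N\ge2$.

**Theorem 8.** Put $m=\lceil(N-1)/p\rceil$ and $R=\binom{N+d-1}{d-1}$. Every polynomial $f$ of degree at most $N$ in $d$ variables is computed exactly on $\mathbb R^d$ by an MRePU network with
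$$\mathcal D=m,\qquad \mathcal W\le(8p+4)R,\qquad \mathcal U\le(8p+4)mR,\qquad \mathcal P\le(52p+66)(N-1)R .$$

**Proof.**

**Step 1: reduction to one variable.** Let $\ell_a(x)=a_1x_1+\dots+a_{d-1}x_{d-1}+x_d$. For $n\le N$, every monomial of degree $n$ in $x$ occurs, up to a positive factor, as a coefficient of the polynomial $a\mapsto\ell_a(x)^n$. Lemma 6 therefore gives
$$f(x)=\sum_{a\in\Lambda(d-1,N)}h_a(\ell_a(x))$$
with $R$ univariate polynomials $h_a$ of degree at most $N$. We compute the summands in parallel and add them at the output.

**Step 2: Horner's scheme in base $t^p$.** Fix $a$ and put $t=\ell_a(x)$. Since $N\le mp+1$, we can write $h_a(t)=\sum_{i=1}^m t^{(m-i)p}q_i(t)$ with $\deg q_i\le p+1$. Then $h_a(t)=y_m$, where
$$y_1=q_1(t),\qquad y_i=t^py_{i-1}+q_i(t).$$
Let layer 1 consist of the $t$-units. Let layer $i\ge2$ consist of the $t$-units and the $y$-units for $y=y_{i-1}$. By Lemma 7, $t$ is an affine function of the $t$-units of layer $i$, and $y_i$ is an affine function of the whole layer. Thus the preactivations of each layer are affine in the preceding layer, and $y_m$ is affine in the last. This is an MRePU network of depth $m$ and width at most $8p+4$.

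**Step 3: counting.** The form $\ell_a$ has at most $N+1$ nonzero coefficients, so layer 1 has at most $4p(N+2)$ parameters. In a later layer, a $t$-unit has at most $4p$ incoming weights and a $y$-unit has at most $8p+4$. Including biases, such a layer has at most
$$(4p)^2+(4p+4)(8p+4)+(8p+4)=48p^2+56p+20\le p(48p+66)$$
parameters. The output uses at most $8p+5$. Since $(m-1)p\le N-2$, one summand uses at most
$$4p(N+2)+(48p+66)(N-2)+8p+5=(52p+66)(N-2)+24p+5$$
parameters, which is less than $(52p+66)(N-1)$. There are $R$ summands. $\square$

**Corollary 9 (Theorem 13 of Kim and Kang).** Put
$$T=\frac{2N^d-N^{d-1}-N}{N-1}=2N^{d-1}+\frac{N^{d-1}-N}{N-1}.$$
Every polynomial of degree $N$ in $d$ variables is computed exactly by an MRePU network with
$$\mathcal D\le2N-1,\qquad \mathcal W\le12(p+1)T,$$
$$\mathcal U\le\bigl[(12p+14)(N-1)+4p+4\bigr]T,\qquad \mathcal P\le\bigl[(60p+62)(N-1)+4p+5\bigr]T.$$
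These are the four quantities of Kim and Kang, with the common factor $T$ written out.

**Proof.** If $d=1$, then $R=T=1$. If $d\ge2$, then
$$R=\prod_{i=1}^{d-1}\Bigl(1+\frac Ni\Bigr)\le(N+1)N^{d-2}\le 2N^{d-1}\le T.$$
Apply Theorem 8, using $m\le N-1$ and $52p+66\le60p+62$. $\square$

The network agrees with the polynomial everywhere, and hence so do all their derivatives. Any estimate for polynomial approximation in a $C^s$ norm therefore holds for MRePU networks of this size.

## 5 Conclusion

Both principal results of Kim and Kang have short direct proofs. Newton's formula reduces a multivariate polynomial to univariate ones, and it also shows that one MRePU layer performs $p$ steps of Horner's scheme. This gives their representation theorem with smaller depth, width, number of units and number of parameters. Their finite-kernel limits follow from one telescoping sum and one telescoping product. As in their work, these limits concern infinite-width networks at initialization and make no claim about training.
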